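# The order of the best constant in a correlation inequality for unconditional norms of stable vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<q\le 2$, let $X$ be a symmetric $q$-stable vector in $\mathbb R^n$, and let $Y$ have independent coordinates, each distributed as the corresponding coordinate of $X$. For $-n<p\le -1$ we study the least $R$ such that
$$(\mathbb E\|X\|^p)^{1/p}\le R\,(\mathbb E\|Y\|^p)^{1/p}$$
for all $X$ and all unconditional norms. Results of Koldobsky give $R=1$ for $p\le 3-n$. We show that $R$ is of order $(n/|p|)^{(q-1)/q^2}$ if $q<2$, with constants depending only on $q$. If $q=2$, then $R\sim\sqrt{\pi\log(n/|p|)}$ as $n/|p|\to\infty$. We also prove that $\mathbb E\|X\|^p\ge e^{-C_q(n+p)}\mathbb E\|Y\|^p$ for $-n<p<0$. A loss exponential in $n+p$ does occur when $n+p$ is large and at most $n/2$.

## 1. Introduction

Šidák's inequality [17] is a counterpart of Slepian's Lemma for absolute values. It says that, among centered Gaussian vectors with given variances, the one with independent coordinates gives the least probability to every symmetric box. Royen [15] proved the correlation inequality for arbitrary pairs of symmetric convex sets, and Eskenazis, Nayar and Tkocz [5] extended it to stable measures. Thus independence makes the maximum norm of a symmetric stable vector stochastically largest.

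We ask how much of this survives for other norms. Throughout, $1<q\le 2$ and $q'=q/(q-1)$. The vector $X=(X_1,\dots,X_n)$ is symmetric $q$-stable, and none of its coordinates vanishes identically. The vector $Y$ has independent coordinates, with $Y_i$ distributed as $X_i$. A norm or a convex body is *unconditional* if it is invariant under changes of signs of the coordinates. For $p\in(-n,q)$, $p\ne0$, let $R_q(n,p)$ be the least $R$ for which
$$(\mathbb E\|X\|^p)^{1/p}\le R\,(\mathbb E\|Y\|^p)^{1/p}\tag{1}$$
for all $X$ and all unconditional norms on $\mathbb R^n$.

Koldobsky [9, Theorem 1] proved that making two groups of coordinates independent does not increase $\mathbb E\|X\|^p$, $-n<p<0$. His assumptions are that $\|x\|^p$ is a positive definite distribution and is invariant under the change of sign of one group. Positive definiteness holds for every norm if $p<1-n$ [9], and in fact if $p\le 3-n$ (see [10] for the spaces $\ell_r^n$ and [11, Chapter 4] in general). Applying his theorem $n-1$ times gives $R_q(n,p)=1$ for negative $p\le 3-n$.

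Our first theorem gives the cost of leaving this range. The letters $c,C$ denote positive constants which depend only on $q$ and may change from line to line.

**Theorem 1.** *Let $-n<p\le-1$. If $1<q<2$, then*
$$c\Big(\frac n{|p|}\Big)^{(q-1)/q^2}\le R_q(n,p)\le C\Big(\frac n{|p|}\Big)^{(q-1)/q^2}.$$
*If $q=2$, then $R_2(n,p)/\sqrt{\pi\log(n/|p|)}\to1$ as $n/|p|\to\infty$, uniformly in $p$.*

The upper estimates come from a comparison of probabilities, which holds however small these probabilities are. Note that $qq'=q+q'=q^2/(q-1)$.

**Theorem 2.** *For every unconditional convex body $K\subset\mathbb R^n$ and every $\lambda\ge1$,*
$$\frac{P(X\in\lambda K)}{P(Y\in K)}\ge
\begin{cases}\exp(-Cn\lambda^{-qq'}),&1<q<2,\\ \exp(-Cne^{-\lambda^2/\pi}),&q=2.\end{cases}\tag{2}$$
*If $q<2$ and $1\le\lambda\le cn^{1/q'}$, there are $X,K$ for which this ratio is at most $\exp(-cn\lambda^{-qq'})$. If $q=2$ and $1\le\lambda\le cn^{1/6}$, there are $X,K$ for which it is at most $\exp(-cn\lambda^{-7}e^{-\lambda^2/\pi})$.*

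Near Koldobsky's range, Theorem 1 compares the expectations themselves only up to a factor $C^n$. The true loss is governed by the distance from $p$ to $-n$.

**Theorem 3.** *For every unconditional norm and every $p\in(-n,0)$,*
$$\mathbb E\|X\|^p\ge e^{-C(n+p)}\,\mathbb E\|Y\|^p.$$
*If $C\le n+p\le n/2$, there are $X$ and an unconditional norm with $\mathbb E\|X\|^p\le e^{-c(n+p)}\,\mathbb E\|Y\|^p$.*

Our examples use the norm of $\ell_\infty(\ell_1)$. Agrawal, Ding, Saberi and Ye [1] used the same construction for Bernoulli variables to exhibit a large "price of correlations". For positive moments of permutation invariant norms of vectors with independent coordinates, see [7]. Elementary bounds for $p=1$ are recalled in the Remarks of Section 3.

## 2. Probabilities of unconditional convex bodies

Let $Z$ have the characteristic function $\exp(-|t|^q)$ if $q<2$, and be standard normal if $q=2$. We use the following standard facts (see [16]). One can write $Z=\sqrt A\,g$, where $g$ is standard normal and $A>0$ is independent of $g$ and has all negative moments. The density $\varphi$ of $Z$ is smooth and even, decreases on $[0,\infty)$, and is at most $1/2$. If $q<2$, then
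$$cr^{-q}\le P(|Z|>r)\le Cr^{-q}\quad(r\ge1),\qquad P(A>r)\le Cr^{-q/2}\quad(r>0).\tag{3}$$
We write $Z_j=\sqrt{A_j}\,g_j$ for independent copies of $Z$, and put $\alpha=\mathbb E|g|=\sqrt{2/\pi}$.

Diagonal maps preserve unconditionality, so we assume that each $X_i$ is distributed as $Z$. Approximating the spectral measure and rescaling the coordinates, we see that $X$ is a weak limit of vectors of the form
$$\sum_{j=1}^N Z_js_j,\qquad s_j\in\mathbb R^n,\qquad \sum_j|s_{ji}|^q=1\quad(i=1,\dots,n).\tag{4}$$
Lower bounds for the probability of a closed set pass to weak limits. In proving such bounds we may therefore assume that $X$ has the form (4).

Two correlation inequalities will be used.

**(a)** ([15], [5, Theorem 16].) For symmetric convex sets $L_1,\dots,L_r\subset\mathbb R^N$,
$$P\Big((Z_j)\in\bigcap_l L_l\Big)\ge\prod_lP\big((Z_j)\in L_l\big).$$
Šidák's inequality is the case where $q=2$ and the sets are slabs.

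**(b)** (Harris' inequality, see [4].) If $f_1,\dots,f_r$ are non-negative, coordinatewise non-increasing functions of $(A_j)$, then $\mathbb E\prod f_l\ge\prod\mathbb Ef_l$.

We first inscribe a box in $K$. As in the work of Bobkov and Nazarov [3], its vertex is a barycenter of the positive part of $K$. For $I\subset\{1,\dots,n\}$ write $x_I=\sum_{i\in I}x_ie_i$.

**Lemma 1.** *Let $\mu$ be the law of $Y$ conditioned on an unconditional convex body $K$. Put $t_i=\int|y_i|\,d\mu$, and let $H_i$ be the relative entropy of the $i$-th marginal of $\mu$ with respect to the law of $Z$. Then $\prod[-t_i,t_i]\subset K$ and, for every $I$,*
$$P(Y\in K)\le P(Y_I\in K)\prod_{i\notin I}e^{-H_i}.\tag{5}$$
*Also $e^{-H_i}\le\min(1,3t_i)$. If $q=2$, then $H_i\ge(\alpha-t_i)_+^2/2$.*

*Proof.* The point $(t_i)$ is an average of points $(|y_i|)\in K$, which gives the inclusion.

The relative entropy of $\mu$ with respect to the law of $Y$ equals $-\log P(Y\in K)$. Relative entropy with respect to a product measure is superadditive. So this number is at least $H_I+\sum_{i\notin I}H_i$, where $H_I$ is the relative entropy of the marginal of $\mu$ on $\mathbb R^I$. That marginal is supported in $K\cap\mathbb R^I$, whence $H_I\ge-\log P(Y_I\in K)$. This proves (5).

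A density with first absolute moment $t$ has differential entropy at most $\log(2et)$. Since $\varphi\le1/2$, we get $H_i\ge-\log(et_i)$. Also $H_i\ge0$.

Finally, Gaussian concentration gives $\mathbb Ee^{w(\alpha-|g|)}\le e^{w^2/2}$. For $q=2$ the variational formula for entropy then gives $H_i\ge w(\alpha-t_i)-w^2/2$. Take $w=(\alpha-t_i)_+$. $\square$

The box suffices for Gaussian vectors. For $q<2$ we split each $s_j$ into a sparse part and a part with small coordinates, and treat these in the next two lemmas. The first lemma combines Kanter's unimodality of symmetric stable laws [8] with the usual interpolation between infinitely divisible laws (see [6]).

**Lemma 2.** *Let $1<q<2$, and let $U=\sum Z_ju_j$ and $V=\sum Z_lv_l$ be finite sums in $\mathbb R^n$. Suppose that $\sum\|u_j\|^q\le\sum\|v_l\|^q$ for every norm. Then $P(U\in K)\ge P(V\in K)$ for every symmetric convex body $K$.*

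*Proof.* Take $U$, $V$ and a standard Gaussian vector $G$ independent. For $\varepsilon>0$ and $0\le t\le1$ put
$$f_t(x)=P\big(x+t^{1/q}U+(1-t)^{1/q}V+\varepsilon G\in K\big).$$
The Fourier transform of this even function is
$$\widehat{f_t}(\xi)=\widehat{1_K}(\xi)\exp\Big(-t\sum_j|(u_j,\xi)|^q-(1-t)\sum_l|(v_l,\xi)|^q-\varepsilon^2|\xi|^2/2\Big).$$
By Fourier inversion, $\frac d{dt}f_t(0)=\sum_l\Lambda(v_l)-\sum_j\Lambda(u_j)$, where
$$\Lambda(s)=(2\pi)^{-n}\int|(s,\xi)|^q\widehat{f_t}(\xi)\,d\xi
=\kappa\int_0^\infty\big(f_t(0)-f_t(rs)\big)r^{-1-q}\,dr.$$
Here $\kappa>0$ is defined by $|y|^q=\kappa\int_0^\infty(1-\cos ry)r^{-1-q}dr$. The Gaussian factor justifies the differentiation and the use of Fubini's theorem.

Condition on all the variables $A_j$ occurring in $U$ and $V$. This represents $f_t$ as $\mathbb Eh$, where $h$ is the convolution of $1_K$ with a random centered Gaussian density. The function $h$ is even and continuous, vanishes at infinity, and is log-concave by Prékopa's theorem [14]. Hence $\{h\ge z\}$ is the unit ball of a norm $\|\cdot\|_{h,z}$ for $0<z<h(0)$. Integrating over these level sets gives
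$$\Lambda(s)=\frac\kappa q\,\mathbb E\int_0^{h(0)}\|s\|_{h,z}^q\,dz.$$
The hypothesis now shows that $f_1(0)\ge f_0(0)$. Letting $\varepsilon\to0$, we get $P(U\in K)\ge P(V\in\operatorname{int}K)$. Apply this to $(1+\eta)K$ and let $\eta\downarrow0$. $\square$

Below, "large" means larger than a constant depending only on $q$.

**Lemma 3.** *Let $1<q<2$ and let $\lambda$ be large. Suppose that $u_1,\dots,u_N\in\mathbb R^n$ satisfy $\sum_j|u_{ji}|^q\le1$ for each $i$, and $\sum_j\|u_j\|_\infty^q\le n\lambda^{-q'}$. Then*
$$P\Big(\Big\|\sum_jZ_ju_j\Big\|_\infty\le(2q'+1)\lambda\Big)\ge\exp(-Cn\lambda^{-qq'}).$$

*Proof.* Put $B_{ji}=\min(A_ju_{ji}^2/\lambda,1)$. By (3), $\sum_j\mathbb EB_{ji}\le C\lambda^{-q/2}$. Define $\theta$ by $e^\theta=\lambda^{q/2}$. Since $e^{\theta b}\le1+e^\theta b$ on $[0,1]$, independence gives $\mathbb E\exp(\theta\sum_jB_{ji})\le C$. Therefore the event $E_i=\{\sum_jB_{ji}\le2q'\}$ has probability at least $1-C\lambda^{-qq'}$.

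Fix values of $(A_j)$ for which all the $E_i$ occur. For each $i$, at most $2q'$ indices $j$ satisfy $A_ju_{ji}^2>\lambda$. Let $S_i$ be the sum of $Z_ju_{ji}$ over the other indices. It is conditionally Gaussian with variance at most $2q'\lambda$. Thus $|S_i|\le\lambda$ with conditional probability at least $1-e^{-\lambda/(4q')}$.

The required event occurs if all $|S_i|\le\lambda$ and all $|Z_j|\,\|u_j\|_\infty\le\lambda$. Apply Šidák's inequality conditionally on $(A_j)$, and then (b). The required probability is at least
$$\begin{aligned}
&(1-e^{-\lambda/(4q')})^n\;\mathbb E\Big[\prod_i1_{E_i}\prod_jP\big(|Z_j|\,\|u_j\|_\infty\le\lambda\mid A_j\big)\Big]\\
&\qquad\ge(1-e^{-\lambda/(4q')})^n\,(1-C\lambda^{-qq'})^n\prod_j\big(1-C\lambda^{-q}\|u_j\|_\infty^q\big).
\end{aligned}$$
Since $\|u_j\|_\infty\le1$ and $\lambda$ is large, the bound $1-x\ge e^{-2x}$ applies to every factor. The result follows because $q+q'=qq'$. $\square$

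*Proof of Theorem 2.* We begin with (2), for $X$ of the form (4). By (a) and Lemma 1 with $I=\emptyset$,
$$\frac{P(X\in\lambda K)}{P(Y\in K)}\ge\prod_{i=1}^ne^{H_i}P(|Z|\le\lambda t_i).\tag{6}$$
Since $P(|Z|\le t)\ge c\min(t,1)$, the right-hand side is at least $e^{-Cn}$ for all $\lambda\ge1$. It is therefore enough to consider large $\lambda$. Then $P(|Z|\le\lambda/4)\ge3/4$, and concavity in $t$ gives
$$P(|Z|\le\lambda t_i)\ge3t_i\ge e^{-H_i}\qquad\text{if }t_i\le1/4.\tag{7}$$

Let $q=2$. If $1/4<t_i\le\alpha-\lambda^{-2}$, then
$$P(|Z|\le\lambda t_i)\ge1-e^{-\lambda^2/32}\ge e^{-\lambda^{-4}/2}\ge e^{-H_i}.$$
If $t_i>\alpha-\lambda^{-2}$, then
$$P(|Z|\le\lambda t_i)\ge1-e^{-\lambda^2t_i^2/2}\ge1-3e^{-\lambda^2/\pi}.$$
So every factor in (6) is at least $\exp(-6e^{-\lambda^2/\pi})$, which proves (2) in this case.

Let $q<2$. Put $I=\{i:t_i>1/4\}$ and $m=\lfloor\lambda^{q'}\rfloor$. Write $(s_j)_I=s_j'+s_j''$, where $s_j'$ keeps the $m$ coordinates of largest absolute value (all of them if $|I|\le m$). Then
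$$X=X_{I^c}+X'+X'',\qquad X'=\sum_jZ_js_j',\qquad X''=\sum_jZ_js_j''.$$
For every norm, Hölder's inequality and (4) give
$$\sum_j\|s_j'\|^q\le m^{q-1}\sum_j\sum_{i\in I}|s_{ji}|^q\|e_i\|^q\le\sum_{i\in I}\|\lambda e_i\|^q.$$
By Lemma 2, $P(X'\in\lambda K)\ge P(Y_I\in K)$. Also
$$\sum_j\|s_j''\|_\infty^q\le\frac1{m+1}\sum_{j,i}|s_{ji}|^q\le n\lambda^{-q'},$$
so Lemma 3 applies to $X''$.

Consider the events
$$|X_i|\le\lambda t_i\ \ (i\notin I),\qquad X'\in\lambda K,\qquad\|X''\|_\infty\le(2q'+1)\lambda.$$
Each says that $(Z_j)$ lies in a symmetric convex set. Suppose that all of them occur. The box of Lemma 1 shows that $X_{I^c}\in\lambda K$ and, since $X''$ is supported on $I$, that $X''\in4(2q'+1)\lambda K$. By (a), (7) and (5),
$$P\big(X\in(8q'+6)\lambda K\big)\ge e^{-Cn\lambda^{-qq'}}P(Y_I\in K)\prod_{i\notin I}e^{-H_i}\ge e^{-Cn\lambda^{-qq'}}P(Y\in K).$$
Rescaling $\lambda$ proves (2).

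We turn to the examples. For an integer $1\le m\le n$, put $d=\lfloor n/m\rfloor\ge n/(2m)$. Partition the coordinates into sets $I_1,\dots,I_d$, each of size at least $m$, and define
$$\|x\|=\max_{l\le d}\frac1{|I_l|}\sum_{i\in I_l}|x_i|,\qquad X_i=Z_l\ \ (i\in I_l).\tag{8}$$
Then $\|X\|=\max_{l\le d}|Z_l|$, so
$$P(\|X\|\le r)=P(|Z|\le r)^d\le\exp\big(-d\,P(|Z|>r)\big).\tag{9}$$

Let $q<2$ and $b=2\mathbb E|Z|+1$. Truncation at the level $\ell$, Chebyshev's inequality and (3) give
$$P\Big(\sum_{i\le\ell}|Z_i|>b\ell\Big)\le\ell P(|Z|>\ell)+\ell^{-1}\mathbb E\big(Z^21_{|Z|\le\ell}\big)\le C\ell^{1-q}.$$
This probability is also at most $1/2$, by Markov's inequality. Hence
$$P(\|Y\|\le b)\ge\exp(-Cdm^{1-q}).\tag{10}$$
On the other hand, $P(\|X\|\le\lambda b)\le\exp(-cd\lambda^{-q})$. Choose $m=\lceil B\lambda^{q'}\rceil$ with a large constant $B$; then $m\le n$ in the stated range of $\lambda$. For $K=\{\|x\|\le b\}$, the ratio in (2) is at most
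$$\exp(-cd\lambda^{-q}/2)\le\exp\big(-cn\lambda^{-qq'}/(8B)\big).$$

For $q=2$, Gaussian concentration replaces (10) by
$$P(\|Y\|\le\alpha+\eta)\ge(1-e^{-m\eta^2/2})^d,\qquad\eta>0.\tag{11}$$
Take $\eta=\lambda^{-2}$, $m=\lceil B\lambda^6\rceil$ and $K=\{\|x\|\le\alpha+\eta\}$. We have $P(|Z|>\lambda(\alpha+\eta))\ge c\lambda^{-1}e^{-\lambda^2/\pi}$. For large $B$ this lower bound exceeds $4e^{-m\eta^2/2}$ for all $\lambda\ge1$. Now (9) and (11) give the last assertion. $\square$

## 3. Expectations of negative powers of norms

Put $k=-p$ and $\rho=n/k$. We pass from probabilities to expectations by the formula
$$\mathbb E\|X\|^{-k}=k\int_0^\infty r^{-k-1}P(\|X\|\le r)\,dr.\tag{12}$$

*Proof of Theorem 1.* Denote the right-hand side of (2) by $e^{-\beta}$. Applying (2) to all dilates of the unit ball and using (12), we get
$$R_q(n,-k)\le\lambda e^{\beta/k},\qquad 0<k<n.\tag{13}$$
For $q<2$ take $\lambda=\rho^{1/(qq')}$, so that $\beta/k=C$. For $q=2$ and large $\rho$ take $\lambda^2=\pi\log(\rho\log\rho)$, so that $\beta/k=C/\log\rho$. This proves the upper estimates.

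The choice $X=Y$ shows that $R_q\ge1$, so for the lower estimates we may assume that $\rho$ is large. We use the example (8). Suppose that $d\ge4k$. For $r\le u$ we have $P(|Z|\le r)^d\le\min(r,1)^{2k}P(|Z|\le u)^{d/2}$, and therefore
$$k\int_0^ur^{-k-1}P(\|X\|\le r)\,dr\le2\exp\Big(-\frac d2P(|Z|>u)\Big).\tag{14}$$

Let $q<2$ and $m=\lceil\rho^{1/q}\rceil$. Then $dm^{1-q}\le k$ and $d\ge k\rho^{1/q'}/4\ge4k$. By (10), $\mathbb E\|Y\|^{-k}\ge b^{-k}e^{-Ck}$, so
$$(\mathbb E\|Y\|^{-k})^{-1/k}\le C.$$
Now use (14) with $u=1$, and (9) and (3) for $r\ge1$. Since $x^ae^{-x}\le\Gamma(1+a)$,
$$\mathbb E\|X\|^{-k}\le2e^{-cd}+k\int_0^\infty r^{-k-1}e^{-cd\,r^{-q}}dr\le3\,\Gamma(1+k/q)\,(cd)^{-k/q}.$$
As $k\ge1$, it follows that
$$(\mathbb E\|X\|^{-k})^{-1/k}\ge c(d/k)^{1/q}\ge c\rho^{1/(qq')},$$
which is the required estimate.

Let $q=2$, $\eta=1/\log\rho$ and $m=\lceil2\log^3\rho\rceil$. Again $d\ge4k$. By (11), $P(\|Y\|\le\alpha+\eta)\ge e^{-2d/\rho}\ge e^{-2k/m}$, so
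$$(\mathbb E\|Y\|^{-k})^{-1/k}\le(\alpha+\eta)e^{2/m}=\alpha+o(1).$$
Fix $\varepsilon\in(0,1)$ and put $u=(1-\varepsilon)\sqrt{2\log\rho}$. If $\rho$ is large enough in terms of $\varepsilon$, then
$$\frac d{2k}P(|Z|>u)\ge\frac{c\,\rho^{1-(1-\varepsilon)^2}}{mu}\ge\rho^\varepsilon.$$
By (12) and (14), $\mathbb E\|X\|^{-k}\le u^{-k}+2e^{-k\rho^\varepsilon}$. Since $k\ge1$,
$$(\mathbb E\|X\|^{-k})^{1/k}\le u^{-1}+2e^{-\rho^\varepsilon}=(1+o(1))/u.$$
Thus $R_2(n,-k)\ge(1-\varepsilon-o(1))\sqrt{\pi\log\rho}$, with error terms depending only on $\rho$ and $\varepsilon$. $\square$

The order for the remaining exponents follows from the equivalence of moments of stable vectors.

**Corollary 1.** *Let $1<q<2$ and $-1<p<q$, $p\ne0$. Then $R_q(n,p)$ is of order $n^{(q-1)/q^2}$, with constants depending only on $p$ and $q$.*

*Proof.* Constants in this proof may depend on $p$. For $p<0$ the upper estimate follows from (13).

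Let $0<r<q$. The equivalence of moments [12, Proposition 5.6] and the Paley–Zygmund inequality give $\eta=\eta(r,q)\in(0,1)$ with the following property. For every symmetric $q$-stable vector $W$ and every norm,
$$P(\|W\|\le t)>1-\eta\quad\Longrightarrow\quad(\mathbb E\|W\|^r)^{1/r}\le t/\eta.\tag{15}$$
If $p>0$, take $r=p$ and $t^p=3\mathbb E\|Y\|^p/\eta$. Then $P(\|Y\|\le t)\ge1-\eta/3$. Theorem 2, with $\lambda$ a large multiple of $n^{1/(qq')}$, gives $P(\|X\|\le\lambda t)>1-\eta$. Now (15) yields the upper estimate.

For the lower estimate we may assume that $n$ is large. Use (8) with $m=\lceil Bn^{1/q}\rceil$ and a large constant $B$. By (10) and (15) with $r=\max(p,1)$, we have $(\mathbb E\|Y\|^p)^{1/p}\le C$. The proof of Theorem 1 gives
$$(\mathbb E\|X\|^p)^{1/p}\ge(\mathbb E\|X\|^{-1})^{-1}\ge cd^{1/q}\ge cn^{1/(qq')}.\qquad\square$$

**Remarks.** (i) For $p=1$, the standard contraction argument (see [12, Chapter 4]) gives
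$$\mathbb E\|X\|\le\frac{\mathbb E\max_i|X_i|}{\mathbb E|Z|}\,\mathbb E\|Y\|.$$
For Gaussian vectors this already yields the bound $(1+o(1))\sqrt{\pi\log n}$. For $q<2$ it yields only $Cn^{1/q}$. It does not apply to negative moments of high order.

(ii) The exponent $(q-1)/q^2$ tends to $1/4$ as $q\to2$, while the Gaussian growth is logarithmic. There is no contradiction, because our constants depend on $q$. We have not determined their best values.

## 4. Expectations of powers close to $-n$

For an unconditional convex body $K$ put $F(r)=P(Y\in rK)$ and
$$\delta(K)=n-F'(1)/F(1).$$
This number measures how far $F$ is from scaling like volume. The proof of the next proposition replaces the box of Lemma 1 by a coordinatewise contraction of the whole body.

**Proposition 1.** *For every unconditional convex body $K$ and every $\lambda>0$,*
$$P(X\in\lambda K)\ge\exp\Big(-\frac n{2e\lambda^2}-C\delta(K)\Big)P(Y\in K).$$

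*Proof.* Assume (4). Given $(A_j)$, the vector $X$ is Gaussian, and its coordinates have variances $a_i=\sum_jA_js_{ji}^2$. Let $W$ be conditionally Gaussian with independent coordinates of the same variances. We first show that
$$P(X\in\lambda K)\ge e^{-n/(2e\lambda^2)}P(W\in K).\tag{16}$$

Condition on $(A_j)$ and rescale the coordinates so that $W$ is standard. The eigenvalues $\sigma_l^2$ of the covariance of $X$ then have sum $n$. Raise the eigenvalues of the covariance of $X/\lambda$ to $\tau_l=\max(\sigma_l^2/\lambda^2,1)$. By Anderson's inequality [2], this does not increase the probability of a symmetric convex set. The new density is everywhere at least $\prod\tau_l^{-1/2}$ times the standard one. Since $\log\tau_l\le\sigma_l^2/(e\lambda^2)$, we obtain (16).

Next we compare $W$ with $Y$. With $\mu$ as in Lemma 1, put
$$v_i=\int\arctan^2y_i\,d\mu,\qquad\Delta_i=\int\log(1+y_i^2)\,d\mu.$$
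Comparing the derivatives of the integrands shows that $0<v_i\le\Delta_i$. Let $\gamma_a$ be the centered normal density of variance $a$. Given $(A_j)$, define
$$T_i(y)=\theta_i\arctan y,\qquad\theta_i=\min\big(1,\sqrt{a_i/v_i}\big).$$
Since $|T_i(y)|\le|y|$, the injective map $(y_i)\mapsto(T_i(y_i))$ sends $K$ into itself. A change of variables, the bound $\varphi\le\varphi(0)$ and Jensen's inequality give
$$\begin{aligned}
P\big(W\in K\mid(A_j)\big)&\ge\int_K\prod_i\gamma_{a_i}(T_i(y_i))\,T_i'(y_i)\,dy\\
&\ge\frac{P(Y\in K)}{\varphi(0)^n}\exp\int\sum_i\log\big(\gamma_{a_i}(T_i(y_i))\,T_i'(y_i)\big)\,d\mu\\
&=\frac{P(Y\in K)}{\varphi(0)^n}\prod_ie^{-\Delta_i}\,\gamma_{\max(a_i,v_i)}(\sqrt{v_i}).
\end{aligned}$$
The function $a\mapsto\gamma_{\max(a,v)}(\sqrt v)$ is non-increasing and is at least $\gamma_a(\sqrt v)$. Also $\mathbb E\gamma_{a_i}=\varphi$, since $X_i$ is distributed as $Z$. Jensen's inequality applied to $\varphi=\mathbb E\gamma_A$ shows that $\varphi(y)\ge\varphi(0)e^{-Cy^2}$. Taking expectations and using (b), we get
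$$P(W\in K)\ge P(Y\in K)\prod_ie^{-\Delta_i}\frac{\varphi(\sqrt{v_i})}{\varphi(0)}\ge P(Y\in K)\exp\Big(-C\sum_i\Delta_i\Big).\tag{17}$$

It remains to bound $\sum\Delta_i$. Differentiating $F(r)=r^n\int_K\prod\varphi(ry_i)\,dy$ gives
$$\delta(K)=\sum_i\int\omega(y_i)\,d\mu,\qquad\omega(y)=-\frac{y\varphi'(y)}{\varphi(y)}=y^2\,\frac{\mathbb E\big(A^{-1}\gamma_A(y)\big)}{\varphi(y)}.$$
Thus $\omega\ge0$ everywhere, and $\omega(y)\ge cy^2$ on $[-1,1]$.

Because $K$ is unconditional and convex, the $i$-th marginal of $\mu$ has density $h\varphi$ with $h$ even and non-increasing on $[0,\infty)$. Consequently
$$\int_{|y|>1}\log(1+y^2)\,h\varphi\,dy\le Ch(1)\le C\int_{|y|\le1}y^2\,h\varphi\,dy.$$
Hence $\Delta_i\le C\int\omega(y_i)\,d\mu$, and $\sum\Delta_i\le C\delta(K)$. Combine this with (16) and (17). $\square$

*Proof of Theorem 3.* Let $K$ be the unit ball and $k=-p$. Consider the probability measure on $(0,\infty)$ with density proportional to $r^{-k-1}F(r)$. We have $\delta(rK)=n-rF'(r)/F(r)$. Integration by parts shows that the mean of $\delta(rK)$ with respect to this measure is $n-k$; the boundary terms vanish because $F(r)=O(r^n)$ at zero and $F\le1$. By (12), Proposition 1 and Jensen's inequality,
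$$\mathbb E\|X\|^{-k}\ge\lambda^{-k}e^{-n/(2e\lambda^2)}e^{-C(n-k)}\,\mathbb E\|Y\|^{-k}.$$
For $\lambda^2=n/(ek)$ the product of the first two factors is $(k/n)^{k/2}\ge e^{-(n-k)/2}$. This proves the first assertion.

For the second, we show that
$$R_q(n+1,-k-1)^{k+1}\ge R_q(n,-k)^k.\tag{18}$$
Append to both $X$ and $Y$ an independent coordinate $Z$, and use the norm $\max(\|x\|,|z|/\varepsilon)$ on $\mathbb R^{n+1}$. For $u>0$,
$$\varepsilon^{-1}\mathbb E\max(u,|Z|/\varepsilon)^{-k-1}=\int\max(u,|z|)^{-k-1}\varphi(\varepsilon z)\,dz.$$
As $\varepsilon\downarrow0$ this increases to $2\varphi(0)(1+1/k)u^{-k}$. By monotone convergence, the ratio of the new expectations tends to $\mathbb E\|Y\|^{-k}/\mathbb E\|X\|^{-k}$, which proves (18).

By Theorem 1 there is $L>1$, depending only on $q$, such that $R_q(n_0,-k_0)\ge3$ whenever $k_0\ge1$ and $n_0\ge Lk_0$. Suppose that $s=n-k$ satisfies $2L\le s\le n/2$. Choose $k_0\in[s/(2L),s/L]$ so that $k-k_0$ is an integer, and put $n_0=s+k_0$. Then $n_0$ is an integer, $1\le k_0\le k$ and $n_0\ge Lk_0$. Applying (18) $k-k_0$ times, we get
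$$R_q(n,-k)^k\ge3^{k_0}>e^{s/(2L)}.$$
The left-hand side is the supremum of $\mathbb E\|Y\|^p/\mathbb E\|X\|^p$, so the required $X$ and norm exist. $\square$

## References

1. S. Agrawal, Y. Ding, A. Saberi and Y. Ye, *Price of correlations in stochastic optimization*, Oper. Res. **60** (2012), 150–162.
2. T. W. Anderson, *The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities*, Proc. Amer. Math. Soc. **6** (1955), 170–176.
3. S. G. Bobkov and F. L. Nazarov, *On convex bodies and log-concave probability measures with unconditional basis*, Lecture Notes in Math. **1807** (2003), 53–69.
4. J. D. Esary, F. Proschan and D. W. Walkup, *Association of random variables, with applications*, Ann. Math. Statist. **38** (1967), 1466–1474.
5. A. Eskenazis, P. Nayar and T. Tkocz, *Gaussian mixtures: entropy and geometric inequalities*, Ann. Probab. **46** (2018), 2908–2945; arXiv:1611.04921.
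6. C. Houdré, V. Pérez-Abreu and D. Surgailis, *Interpolation, correlation identities, and inequalities for infinitely divisible variables*, J. Fourier Anal. Appl. **4** (1998), 651–668.
7. M. Junge, *The optimal order for the $p$-th moment of sums of independent random variables with respect to symmetric norms and related combinatorial estimates*, arXiv:math/0209278.
8. M. Kanter, *Unimodality and dominance for symmetric random vectors*, Trans. Amer. Math. Soc. **229** (1977), 65–85.
9. A. Koldobsky, *A correlation inequality for the expectations of norms of stable vectors*, arXiv:math/9603209. See also [13].
10. A. Koldobsky, *Positive definite distributions and subspaces of $L_{-p}$ with applications to stable processes*, Canad. Math. Bull. **42** (1999), 344–353.
11. A. Koldobsky, *Fourier Analysis in Convex Geometry*, Amer. Math. Soc., 2005.
12. M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
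13. A. Koldobsky and S. J. Montgomery-Smith, *Inequalities of correlation type for symmetric stable random vectors*, arXiv:math/9503212.
14. A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged) **34** (1973), 335–343.
15. T. Royen, *A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions*, Far East J. Theor. Stat. **48** (2014), 139–145.
16. G. Samorodnitsky and M. S. Taqqu, *Stable Non-Gaussian Random Processes*, Chapman & Hall, 1994.
17. Z. Šidák, *Rectangular confidence regions for the means of multivariate normal distributions*, J. Amer. Statist. Assoc. **62** (1967), 626–633.
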